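# A short proof of the asymptotic bias and variance of the within local linear estimator in fixed effects varying coefficient models

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C14, C23. **AMS subject classifications:** 62G08, 62G20.

**Keywords:** Varying coefficient models; Fixed effects; Local linear regression; Within estimator; Backfitting.

## Abstract

Rodriguez-Poo and Soberón (2015) derived the conditional bias and variance of a product-kernel within estimator for varying coefficient panel data models. We obtain both expansions from a single elementary limit, and asymptotic normality follows in a few lines. The setting is theirs: $N$ i.i.d. units, a fixed number $T\ge2$ of periods, i.i.d. exogenous errors, an interior point and a general bandwidth matrix $H\to0$. Our smoothness and moment conditions are weaker. The printed statement needs two corrections. The moment matrix in the variance must be summed over periods. The bandwidth must satisfy $N|H|^{T/2}\to\infty$, which we show is equivalent to the estimator existing with probability tending to one. We also give a counterexample to the variance claimed in the same paper for the one-step backfitting estimator.

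## 1. Introduction

This note deals with local linear estimation of varying coefficients in short panels whose individual effects may be correlated with the covariates. Such effects can be removed by subtracting a kernel-weighted time average, as in [12] and [5], or by differencing. Rodriguez-Poo and Soberón studied first differences in [8] and deviations from the ordinary time mean in [9]. In the latter case the transformed equation involves the unknown function at all $T$ values of the smoothing variable, so each unit is weighted by a product of $T$ kernels.

The main theorem of [9], on which its other two theorems rest, is Theorem 3.1. It gives the conditional bias and variance of this estimator. The only proof we know is the original one, in displays (A.1)–(A.35) of that paper, which adapts the scheme of [10] and [8]. It expands each block of the design matrix to its own order and inverts by blocks. It then treats separately the quadratic Taylor terms, their time averages, four pieces of the remainder and three blocks of the variance. Related expansions for clustered data, without a within transformation, are given in [11].

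We replace these calculations by one formula. Because the weight is a product, the $T$ rescaled smoothing variables behave like independent draws from the kernel. The weighted within cross-product formed from *any* two bounded functions $a$ and $b$ is therefore, asymptotically,

$$\text{mean}(a)\,\text{mean}(b)\,\mathcal B+\text{cov}(a,b)\,\mathcal C$$

for two fixed matrices $\mathcal B$ and $\mathcal C$. Affine $a$ and $b$ give a block diagonal design matrix. Taking for $b$ the entire linearization error gives the bias. Squaring the kernel gives the variance. The argument needs no partitioned inverse, no derivative of a density, no separate remainder analysis and no stationarity.

The tools are classical. The decomposition into bias and sandwich variance is that of [10], and rescaling the local regressors is standard; see [1,3]. The underlying law of large numbers is of the type in [7], and the split into mean and covariance is the simplest case of the decomposition in [4]. Normality is obtained by the weighted-sum argument associated with [2]. We prove all that we use from these sources.

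Theorem 3.3 of [9] asserts that one backfitting step attains the variance order of an oracle. That assertion is false under its stated assumptions, as we show by an example. We also derive the bias and variance of the oracle itself.

Section 2 defines the estimators. Section 3 states the results and compares them with the original statements. All proofs are in the Appendix.

## 2. Statistical model and estimation procedure

The model is

$$Y_{it}=X_{it}^\top m(Z_{it})+\mu_i+v_{it},\qquad i=1,\dots,N;\ t=1,\dots,T,\tag{2.1}$$

with $X_{it}\in\mathbb R^d$, $Z_{it}\in\mathbb R^q$ and $m=(m_1,\dots,m_d)^\top$ unknown. The effects $\mu_i$ are unrestricted. We write $Y_i,Z_i,v_i$ for the variables of unit $i$ stacked over time, and $\mathbb X,\mathbb Z$ for all the covariates in the sample. A bar denotes a time mean, and $\ddot X_{it}=X_{it}-\overline X_i$. The within transformation is the projection $Q=I_T-T^{-1}\iota\iota^\top$, where $\iota$ is the vector of $T$ ones.

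Fix a point $z$, a kernel $K$ on $\mathbb R^q$ and a bandwidth matrix $H$. Set

$$n=N|H|^{T/2},\qquad U_{it}=H^{-1/2}(Z_{it}-z),\qquad w_i=\prod_{t=1}^TK(U_{it}).$$

Let $p(u)=(1,u^\top)^\top$, with components $p_0,\dots,p_q$. Let $P_i$ be the $T\times d(1+q)$ matrix whose $t$th row is $(p(U_{it})\otimes X_{it})^\top$. The within local linear estimator is

$$\widehat m(z;H)=e_1^\top S^{-1}\frac1n\sum_iw_iP_i^\top QY_i,\qquad S=\frac1n\sum_iw_iP_i^\top QP_i,\tag{2.2}$$

where $e_1^\top=(I_d,0)$. This is estimator (3.3) of [9]. We have only multiplied the weights by a constant and made an invertible linear change of the slope coordinates. As in [9], it is defined when $S$ is nonsingular, an event determined by the covariates.

For the backfitting step, define $\widetilde U_{it}$ and $\widetilde P_i$ in the same way from a second bandwidth $\widetilde H$. Put $\widetilde n=N|\widetilde H|^{1/2}$ and $\widetilde W_i=\operatorname{diag}(K(\widetilde U_{i1}),\dots,K(\widetilde U_{iT}))$. The backfitting estimator is

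$$\widetilde m(z;\widetilde H)=e_1^\top\widetilde S^{-1}\frac1{\widetilde n}\sum_i\widetilde P_i^\top\widetilde W_iY_i^b,\qquad\widetilde S=\frac1{\widetilde n}\sum_i\widetilde P_i^\top\widetilde W_i\widetilde P_i,\tag{2.3}$$

where

$$Y_{it}^b=Y_{it}-\overline Y_i+\frac1T\sum_{s=1}^TX_{is}^\top\widehat m(Z_{is};H).\tag{2.4}$$

The oracle $m^*(z;\widetilde H)$ is obtained by putting $m$ in place of $\widehat m$ in (2.4).

## 3. Asymptotic properties

Throughout, $T\ge2$ is fixed and $N\to\infty$.

### 3.1. Local linear estimator

**Assumption 3.1.** The arrays $(X_{it},Z_{it})_{t\le T}$ are i.i.d. across units.

**Assumption 3.2.** The $v_{it}$ are i.i.d. with mean zero and variance $\sigma_v^2<\infty$, and the array of errors is independent of $(\mathbb X,\mathbb Z)$.

**Assumption 3.3.** The vector $Z_i$ has a density $f$. Both $f(\zeta)$ and $E[\|X_{it}\|^4\mid Z_i=\zeta]$ are bounded near $\mathbf z=(z,\dots,z)$. The functions

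$$\Gamma_{st}(\zeta)=E[X_{is}X_{it}^\top\mid Z_i=\zeta]\,f(\zeta)$$

are continuous at $\mathbf z$, and the following matrix is positive definite:

$$\mathcal B=\sum_{s,t}Q_{st}\Gamma_{st}(\mathbf z)=\sum_{t=1}^TE[\ddot X_{it}\ddot X_{it}^\top\mid Z_i=\mathbf z]\,f(\mathbf z).$$

**Assumption 3.4.** Each $m_k$ is twice continuously differentiable near $z$, with Hessian $\mathcal H_k$ at $z$.

**Assumption 3.5.** The kernel is bounded and has compact support. It satisfies $\int K=1$, $\int uK(u)\,du=0$ and $\int uu^\top K(u)\,du=\mu_2(K)I_q$ with $\mu_2(K)\ne0$.

**Assumption 3.6.** The matrix $H$ is symmetric positive definite, and $H\to0$.

The kernel may take negative values, and the eigenvalues of $H$ may vanish at different rates. Write $R(K)=\int K^2$ and

$$b(H)=\tfrac12\mu_2(K)\big(\operatorname{tr}(\mathcal H_1H),\dots,\operatorname{tr}(\mathcal H_dH)\big)^\top,\qquad V=\sigma_v^2R(K)^T\mathcal B^{-1}.\tag{3.1}$$

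**Theorem 3.1.** *Under Assumptions 3.1–3.6, $S$ is nonsingular with probability tending to one if and only if $n=N|H|^{T/2}\to\infty$. In that case*

$$E[\widehat m(z;H)\mid\mathbb X,\mathbb Z]-m(z)=b(H)+o_p(\operatorname{tr}H),\tag{3.2}$$

$$\operatorname{Var}(\widehat m(z;H)\mid\mathbb X,\mathbb Z)=\frac{V+o_p(1)}{N|H|^{T/2}}.\tag{3.3}$$

The limit law requires no further moment condition.

**Theorem 3.2.** *Under Assumptions 3.1–3.6, if $n\to\infty$, then*

$$\sqrt n\,\big(\widehat m(z;H)-E[\widehat m(z;H)\mid\mathbb X,\mathbb Z]\big)\xrightarrow{d}\mathcal N(0,V).\tag{3.4}$$

*If also $\sqrt n\operatorname{tr}H=O(1)$, then $\sqrt n\,(\widehat m(z;H)-m(z)-b(H))$ has the same limit.*

### 3.2. The backfitting estimator

The results of this subsection are not used for Theorems 3.1 and 3.2. We begin with the oracle.

**Assumption 3.7.** Each $Z_{it}$ has a bounded density $f_t$, each pair $(Z_{is},Z_{it})$ with $s\ne t$ has a bounded density, and $E[\|X_{it}\|^4\mid Z_i]$ is bounded. The function $\sum_tE[X_{it}X_{it}^\top\mid Z_{it}=x]f_t(x)$ is continuous at $x=z$, where its value $\mathcal G$ is positive definite. The matrix $\widetilde H$ is symmetric positive definite, $\widetilde H\to0$ and $\widetilde n\to\infty$.

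**Proposition 3.1.** *Under Assumptions 3.1, 3.2, 3.4, 3.5 and 3.7,*

$$E[m^*(z;\widetilde H)\mid\mathbb X,\mathbb Z]-m(z)=b(\widetilde H)+o_p(\operatorname{tr}\widetilde H),$$

$$\operatorname{Var}(m^*(z;\widetilde H)\mid\mathbb X,\mathbb Z)=\frac{(1-T^{-1})\sigma_v^2R(K)\mathcal G^{-1}+o_p(1)}{N|\widetilde H|^{1/2}}.$$

*Suppose further that all the $\widehat m(Z_{is};H)$ exist with probability tending to one, and that their conditional biases are $o_p(\operatorname{tr}\widetilde H)$ uniformly in $i$ and $s$. Then $\widetilde m$ has the same bias expansion as $m^*$.*

For such uniformity [9] appeals to [6]. Here it is a hypothesis, and we make no claim about the bias of $\widetilde m$ without it.

The order of the oracle's variance does not carry over to $\widetilde m$.

**Proposition 3.2.** *Let $d=q=1$, $T=2$, $z=1/2$, $\mu_i=0$ and $m\in C^2[0,1]$. Let $Z_{it}$ be uniform on $[0,1]$, $X_{it}$ uniform on $\{-1,1\}$ and $v_{it}$ standard normal, all mutually independent. Take $K(u)=\frac34(1-u^2)_+$, $H=h^2$ and $\widetilde H=\widetilde h^2$, where*

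$$\widetilde h\to0,\qquad h/\widetilde h\to0,\qquad Nh^2\widetilde h^2/\log N\to\infty.\tag{3.5}$$

*Then, with probability tending to one, $\widetilde m(z;\widetilde H)$ exists and*

$$\operatorname{Var}(\widetilde m(z;\widetilde H)\mid\mathbb X,\mathbb Z)\ge\frac1{50Nh}.$$

This design meets every assumption of Theorem 3.3 of [9]. Condition (3.5) is that theorem's bandwidth requirement, and it holds for $h=N^{-1/4}$ and $\widetilde h=N^{-1/5}$. The theorem asserts that $N\widetilde h$ times the variance has a finite limit, whereas here it diverges. The reason is that the first step uses only the $O_p(Nh)$ units with $|Z_{i1}-Z_{i2}|\le2h$, wherever it is evaluated. In the original proof, the bound (A.55) on the first-step contribution is of larger order than the term (A.54) that is kept.

### 3.3. Comparison with the original statements

*Hypotheses.* Our Assumptions 3.1–3.6 follow from Assumptions 3.1–3.9 of [9], read as they are used there. That is, independence refers to whole units and whole arrays, and $\mathbf z$ is interior to the support of $f$. We omit stationarity, differentiability of densities and all moments of order $2+\delta$ involving the errors.

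*Bandwidth.* The condition printed in [9] is $N|H|\to\infty$, which is $n\to\infty$ when $T=2$. For $T\ge3$ it allows $n\to0$. By Theorem 3.1, the nonsingularity assumed in [9] to define the estimator forces $n\to\infty$. Thus we cover every bandwidth sequence $H\to0$ for which the estimator exists with probability tending to one.

*Bias.* In the notation of [9], the factor $\mu_2(K)$ of (3.1) appears as

$$\mathcal B_{\ddot X_t\ddot X_t}^{-1}\Big(\mu_2(K_{u_\tau})\mathcal B_{\ddot X_tX_t}-\frac1T\sum_s\mu_2(K_{u_s})\mathcal B_{\ddot X_tX_s}\Big),$$

where $\mathcal B_{AB}=E[AB^\top\mid Z_i=\mathbf z]f(\mathbf z)$. The estimator uses the same kernel in each period, so the bracket is $\mu_2(K)\mathcal B_{\ddot X_t\ddot X_t}$ and the formulas agree. Remark A.1 treats kernels that vary with the period.

*Variance.* Our $\mathcal B$ is $\sum_t\mathcal B_{\ddot X_t\ddot X_t}$. If the summands are equal, as the notation of [9] presumes, then (3.3) is the formula reached at the end of the original proof, with $NT|H|^{T/2}$ in the denominator. The printed theorem omits this factor $T$.

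*Normality.* Statements (3.4) and (3.2) correspond to the two claims, (A.36) and (A.37), to which [9] reduces its Theorem 3.2. The bound on $\sqrt n\operatorname{tr}H$ serves only to discard the remainder in (3.2).

## Appendix

Let $A\subset\mathbb R^q$ be compact, and let $\chi_i$ indicate that $U_{i1},\dots,U_{iT}$ all lie in $A$. This event confines $Z_i$ to a set of volume $O(|H|^{T/2})=O(n/N)$ that shrinks to $\mathbf z$. By Assumption 3.3,

$$E\Big[\chi_i\Big(1+\sum_t\|X_{it}\|^4\Big)\Big]=O(n/N).\tag{A.1}$$

Put $\mathcal C=\sum_tQ_{tt}\Gamma_{tt}(\mathbf z)$. Since $\sum_tX_{it}X_{it}^\top\succeq\sum_t\ddot X_{it}\ddot X_{it}^\top$, we have $\mathcal C\succeq(1-T^{-1})\mathcal B$. Hence $\mathcal C$ is positive definite.

**Lemma A.1.** *Suppose Assumptions 3.1, 3.3 and 3.6 hold and $n\to\infty$. Let $L$ be bounded and compactly supported with $\int L=1$, and write $L[a]=\int aL$. Let $a$ and $b$ be real measurable functions, possibly depending on $N$, that are uniformly bounded on the support of $L$. Then*

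$$\langle a,b\rangle_L:=\frac1n\sum_i\prod_{\ell=1}^TL(U_{i\ell})\sum_{s,t}Q_{st}\,a(U_{is})\,b(U_{it})\,X_{is}X_{it}^\top$$

*satisfies*

$$\langle a,b\rangle_L=L[a]L[b]\,\mathcal B+\big(L[ab]-L[a]L[b]\big)\,\mathcal C+o_p(1).\tag{A.2}$$

**Proof.** The $N$ summands are independent and, by (A.1), have second moments $O(n/N)$. Each entry of $\langle a,b\rangle_L$ therefore has variance $O(1/n)$. The substitution $Z_{i\ell}=z+H^{1/2}u_\ell$, $\ell\le T$, has Jacobian $n/N$, so the mean is

$$\sum_{s,t}Q_{st}\int a(u_s)\,b(u_t)\,\Gamma_{st}(z+H^{1/2}u_1,\dots,z+H^{1/2}u_T)\prod_\ell L(u_\ell)\,du_\ell.\tag{A.3}$$

By continuity, replacing $\Gamma_{st}(\cdots)$ by $\Gamma_{st}(\mathbf z)$ changes this by $o(1)$. The remaining scalar integral is $L[a]L[b]$ if $s\ne t$ and $L[ab]$ if $s=t$. Summing over $s$ and $t$ gives (A.2). ■

**Proof of Theorem 3.1.** *Existence.* Suppose $n$ is bounded along a subsequence. By (A.1), all the weights then vanish with probability at least $(1-C/N)^N\to e^{-C}>0$, for some constant $C$. On that event $S=0$.

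Now let $n\to\infty$. The blocks of $S$ are $\langle p_j,p_k\rangle_K$, so (A.2) and Assumption 3.5 give

$$S\xrightarrow{p}\operatorname{diag}\big(\mathcal B,\ \mu_2(K)\mathcal C,\dots,\mu_2(K)\mathcal C\big).$$

The limit is nonsingular. Hence so is $S$ with probability tending to one, and

$$e_1^\top S^{-1}\xrightarrow{p}(\mathcal B^{-1},0,\dots,0).\tag{A.4}$$

*Bias.* Let $D_m$ be the Jacobian matrix of $m$ at $z$, and set

$$r(u)=\frac{m(z+H^{1/2}u)-m(z)-D_mH^{1/2}u}{\operatorname{tr}H}.$$

Since $\|H^{1/2}u\|^2\le\|u\|^2\operatorname{tr}H$, Taylor's theorem gives

$$r_k(u)=\frac{u^\top H^{1/2}\mathcal H_kH^{1/2}u}{2\operatorname{tr}H}+o(1)$$

uniformly on the support of $K$. Thus $r$ is uniformly bounded there, and $K[r]=b(H)/\operatorname{tr}H+o(1)$.

Let $\rho_i$ have entries $X_{it}^\top r(U_{it})$, and let $\beta$ stack $m(z)$ and the columns of $D_mH^{1/2}$. The model reads $Y_i=P_i\beta+(\operatorname{tr}H)\rho_i+\mu_i\iota+v_i$. As $Q\iota=0$,

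$$\widehat m(z;H)-m(z)=(\operatorname{tr}H)\,e_1^\top S^{-1}\frac1n\sum_iw_iP_i^\top Q\rho_i+e_1^\top S^{-1}\frac1n\sum_iw_iP_i^\top Qv_i.\tag{A.5}$$

The first term depends only on the covariates and the second has conditional mean zero, so the first is the conditional bias.

Block $j$ of $n^{-1}\sum_iw_iP_i^\top Q\rho_i$ is $\sum_k\langle p_j,r_k\rangle_K\,\epsilon_k$, where $\epsilon_1,\dots,\epsilon_d$ is the standard basis of $\mathbb R^d$. By (A.2), this block is $O_p(1)$ for every $j$, and it equals $\mathcal BK[r]+o_p(1)$ for $j=0$. By (A.4), the bias is $(\operatorname{tr}H)(K[r]+o_p(1))$. This is (3.2).

*Variance.* Since $Q^2=Q$, the last term of (A.5) has conditional variance

$$\frac{\sigma_v^2}n\,e_1^\top S^{-1}\Big(\frac1n\sum_iw_i^2P_i^\top QP_i\Big)S^{-1}e_1.$$

The middle matrix has blocks $R(K)^T\langle p_j,p_k\rangle_L$ with $L=K^2/R(K)$. By (A.2), these are $O_p(1)$, and the $(0,0)$ block tends in probability to $R(K)^T\mathcal B$. Now (A.4) gives (3.3). ■

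**Remark A.1.** Suppose period $t$ has its own kernel $K_t$ satisfying Assumption 3.5, and the $\mu_2(K_t)$ have a common sign. The integral (A.3) factorizes as before. The limit of $S$ remains block diagonal, with definite slope blocks $\sum_tQ_{tt}\mu_2(K_t)\Gamma_{tt}(\mathbf z)$. Also $\langle1,r_k\rangle=\sum_{s,t}Q_{st}K_t[r_k]\Gamma_{st}(\mathbf z)+o_p(1)$.

The proof therefore goes through, with $R(K)^T$ replaced by $\prod_tR(K_t)$ and $\mu_2(K)$ in (3.1) replaced by $\mathcal B^{-1}\sum_t\mu_2(K_t)\mathcal B_{\ddot X_tX_t}$. Because $\sum_t\ddot X_{it}=0$, this is the factor displayed in Section 3.3, with $\tau=t$ and with the inverted matrix and the bracket each summed over $t$.

**Proof of Theorem 3.2.** Fix $\lambda\in\mathbb R^d$. By (A.5), the inner product of $\lambda$ with the left side of (3.4) is $\sum_{i,t}c_{it}v_{it}$, where

$$c_i=n^{-1/2}w_iQP_iS^{-1}e_1\lambda.$$

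By (3.3), $\sigma_v^2\sum c_{it}^2\xrightarrow{p}\lambda^\top V\lambda$. By (A.4) and (A.1),

$$\max_{i,t}c_{it}^4\le O_p(1)\,n^{-2}\sum_iw_i^4\|P_i\|^4=O_p(1/n).$$

The characteristic function $\varphi$ of $v_{it}$ satisfies $\log\varphi(x)=-\sigma_v^2x^2/2+o(x^2)$ as $x\to0$. Hence

$$E\big[e^{\mathrm i\sum c_{it}v_{it}}\mid\mathbb X,\mathbb Z\big]=\prod_{i,t}\varphi(c_{it})\xrightarrow{p}e^{-\lambda^\top V\lambda/2}.$$

Bounded convergence and Lévy's continuity theorem give (3.4). The second assertion follows from (3.2). ■

**Proof of Proposition 3.1.** Let $g$ be uniformly bounded with support in a fixed compact set. Computing the mean and variance as in Lemma A.1, now with one $q$-variate substitution in each term, gives

$$\frac1{\widetilde n}\sum_{i,t}g(\widetilde U_{it})X_{it}X_{it}^\top=\mathcal G\int g+o_p(1).\tag{A.6}$$

Taking $g=Kp_jp_k$ shows that $\widetilde S\xrightarrow{p}\operatorname{diag}(\mathcal G,\mu_2(K)\mathcal G,\dots,\mu_2(K)\mathcal G)$.

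Define $r,\beta,\rho_i$ as before, using $\widetilde H$. The oracle's response is $\widetilde P_i\beta+(\operatorname{tr}\widetilde H)\rho_i+Qv_i$. Taking $g=Kp_jr_k$ shows that its bias is $(\operatorname{tr}\widetilde H)(K[r]+o_p(1))$, as required.

The middle matrix in the variance is $\widetilde n^{-1}\sum_i\widetilde P_i^\top\widetilde W_iQ\widetilde W_i\widetilde P_i$. An off-diagonal entry $Q_{st}$ contributes only when both $Z_{is}$ and $Z_{it}$ lie in the kernel window. These contributions have expected norm $O(|\widetilde H|^{1/2})$. By (A.6) with $g=K^2p_jp_k$, the diagonal entries contribute $O_p(1)$, with $(0,0)$ block $(1-T^{-1})R(K)\mathcal G+o_p(1)$. This gives the variance.

Finally, let $\delta$ be the largest norm of a first-step conditional bias at the points $Z_{is}$. By (2.3) and (2.4),

$$\big\|E[\widetilde m-m^*\mid\mathbb X,\mathbb Z]\big\|\le O_p(1)\,\delta\cdot\frac1{\widetilde n}\sum_{i,s,t}|K(\widetilde U_{it})|\,\|X_{it}\|\,\|X_{is}\|.$$

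The last factor has bounded mean, which proves the final assertion. ■

**Proof of Proposition 3.2.** *Existence.* Divide $[0,1]$ into intervals of lengths between $h/3$ and $h/2$. For each interval $J$, a unit satisfies $Z_{i1},Z_{i2}\in J$ and $(X_{i1},X_{i2})=(1,-1)$ with probability at least $h^2/36$. The probability that some interval has fewer than two such units is at most $3h^{-1}N(1-h^2/36)^{N-1}$, which tends to zero by (3.5).

At any $x\in J$, two such units have positive weight, and the first rows of their matrices $QP_i$ are $(1,(\overline Z_i-x)/h)$. Almost surely the $\overline Z_i$ are distinct, so these rows are linearly independent. As $K\ge0$, the first step exists on all of $[0,1]$ with probability tending to one.

Since $X_{it}^2=1$, the second step is

$$\widetilde m=\sum_{i,t}\omega_{it}X_{it}Y_{it}^b,\qquad\omega_{it}=\frac{K(\widetilde U_{it})}{N\widetilde h}\,e_1^\top\widetilde S^{-1}p(\widetilde U_{it}).$$

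The $\omega_{it}$ depend only on $\mathbb Z$ and sum to one. By (A.6), $\widetilde S$ has a nonsingular limit, so $\max|\omega_{it}|=O_p(1/(N\widetilde h))$.

*Lower bound.* Both steps are linear in the responses. Hence $\widetilde m=c^\top Y$ for a vector $c\in\mathbb R^{2N}$ determined by the covariates, and the conditional variance is $\|c\|^2$. We bound $\|c\|$ by applying the procedure to the artificial responses

$$y_{it}=X_{it}\mathbf 1\{i\in D\},\qquad D=\{i:|Z_{i1}-Z_{i2}|\le2h\}.$$

The size of $D$ is binomial with mean at most $4Nh$, and $Nh\to\infty$. Thus $\|y\|^2=2|D|\le10Nh$ with probability tending to one.

At every point, the first step gives weight only to units in $D$. For those units $y_i$ is the first column of $P_i$, so the first step returns exactly $1$. Then (2.4) becomes $y_{it}^b=\overline X_i+\ddot X_{it}\mathbf 1\{i\in D\}$. Using $X_{it}\overline X_i=(1+X_{i1}X_{i2})/2$, we find

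$$c^\top y=\frac12+\frac12\sum_i(\omega_{i1}+\omega_{i2})X_{i1}X_{i2}+\sum_{i\in D}\sum_t\omega_{it}X_{it}\ddot X_{it}.$$

Given $\mathbb Z$, the second term has mean zero and variance at most $N\max\omega_{it}^2=O_p(1/(N\widetilde h^2))$. The third is at most $2|D|\max|\omega_{it}|=O_p(h/\widetilde h)$ in absolute value. By (3.5), $c^\top y\xrightarrow{p}1/2$. The Cauchy–Schwarz inequality now gives, with probability tending to one,

$$\|c\|^2\ge\frac{(c^\top y)^2}{\|y\|^2}\ge\frac{1/5}{10Nh}=\frac1{50Nh}.\qquad■$$

## References

[1] J. Fan, I. Gijbels, Local Polynomial Modelling and Its Applications, Chapman & Hall, London, 1996.

[2] J. Hájek, Z. Šidák, Theory of Rank Tests, Academic Press, New York, 1967.

[3] M. Hallin, Z. Lu, L.T. Tran, Local linear spatial regression, Ann. Statist. 32 (2004) 2469–2500.

[4] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948) 293–325.

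[5] Y. Lee, D. Mukherjee, A. Ullah, Nonparametric estimation of the marginal effect in fixed-effect panel data models, J. Multivariate Anal. 171 (2019) 53–67.

[6] E. Masry, Multivariate local polynomial regression for time series: uniform strong consistency and rates, J. Time Ser. Anal. 17 (1996) 571–599.

[7] E. Parzen, On estimation of a probability density function and mode, Ann. Math. Statist. 33 (1962) 1065–1076.

[8] J.M. Rodriguez-Poo, A. Soberón, Direct semi-parametric estimation of fixed effects panel data varying coefficient models, Econom. J. 17 (2014) 107–138.

[9] J.M. Rodriguez-Poo, A. Soberón, Nonparametric estimation of fixed effects panel data varying coefficient models, J. Multivariate Anal. 133 (2015) 95–122.

[10] D. Ruppert, M.P. Wand, Multivariate locally weighted least squares regression, Ann. Statist. 22 (1994) 1346–1370.

[11] Y. Shimizu, Nonparametric regression under cluster sampling, 2024, arXiv:2403.04766.

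[12] Y. Sun, R.J. Carroll, D. Li, Semiparametric estimation of fixed-effects panel data varying coefficient models, Adv. Econom. 25 (2009) 101–130.
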